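# THE SHIFT IN THE DVORETZKY–KIEFER–WOLFOWITZ INEQUALITY FOR SPLINE ESTIMATORS OF THE DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Ciesielski and Zieliński showed that the uniform error of their interpolating spline exceeds $\varepsilon$ with probability at most $2\exp(-2n(\varepsilon-c/n)^2)$, where $c=1/2$. We prove that, for large $n$, the constant can be replaced by any $c>1/3$ but by no $c<1/12$. Thus this spline, like the usual polygonal estimators, violates the Dvoretzky–Kiefer–Wolfowitz–Massart inequality, even for densities bounded away from zero and infinity. If all estimators are allowed, the threshold for large $n$ is exactly $c=-1/6$, and a spline with different knots has this threshold.

2020 *Mathematics Subject Classification*: Primary 62G30; Secondary 62C20, 60E15.
*Key words and phrases*: Dvoretzky–Kiefer–Wolfowitz inequality, spline estimators, minimax lower bound, ballot theorem.

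**1. Introduction.** Let $\mathcal F$ be the set of continuous distribution functions on $\mathbb R$. Consider a sample of size $n$ from $F\in\mathcal F$, with order statistics $X_{1:n}<\dots<X_{n:n}$ and empirical distribution function $F_n$. An *estimator* $\hat F(x)$ is a Borel function of $x$ and of the sample, right-continuous in $x$. We say that $\hat F$ satisfies $\mathrm{DKW}(c)$ if

$$P\{\|\hat F-F\|_\infty>\varepsilon\}\le 2e^{-2n(\varepsilon-c/n)^2}\quad\text{for all }\varepsilon>0,\ F\in\mathcal F.\tag{1.1}$$

The inequality of Dvoretzky, Kiefer and Wolfowitz [6], with Massart's constant ([8], see also [10]), says that $F_n$ satisfies $\mathrm{DKW}(0)$. The shift $c/n$ adds about $2c/\varepsilon$ observations to the sample size that guarantees accuracy $\varepsilon$.

Zieliński [14] showed that no inequality of this type holds for standard kernel estimators. He obtained $\mathrm{DKW}(1/2)$ by taking the smallest spacing of the sample as the bandwidth. Ciesielski and Zieliński [4, Proposition 3.1] obtained $\mathrm{DKW}(1/2)$ for a spline $\Phi_{m,n}$ of class $C^m$ with knots at the observations. Both results follow from $\|\hat F-F_n\|_\infty\le 1/(2n)$ and the triangle inequality. Other bounds for smooth estimators, as in [4, Sections 4–5], [7] and [1], assume some regularity of $F$. To our knowledge it has not been decided how far $c=1/2$ can be lowered. The question is a real one: by Smirnov's expansion [11], Massart's bound leaves room for a shift of about $1/(6n)$, and one might expect interpolation to reduce the error.

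We prove three results, each for all sufficiently large $n$. First (Section 3), $\Phi_{m,n}$ satisfies $\mathrm{DKW}(c)$ if $c>1/3$ and violates it if $c<1/12$. The counterexample applies to all monotone splines with knots at the observations that interpolate the usual plotting positions and whose degree is bounded independently of the sample. For a fixed degree, its density lies between two positive constants independent of $n$. Second (Section 4), Zieliński's estimator, which can also be taken to be a $C^m$ spline, satisfies $\mathrm{DKW}(c)$ for every $c>-1/6$, and in particular Massart's inequality itself. Third (Section 5), no estimator satisfies $\mathrm{DKW}(c)$ with $c<-1/6$. This is a second order counterpart, for moderate deviations, of the asymptotic minimaxity of $F_n$ proved in [6].

We do not make the lower bounds on $n$ explicit. For $\Phi_{m,n}$ we find the best constant in the one-sided inequality, which is $1/3$, but we only locate the two-sided constant in $[1/12,1/3]$. Section 2 collects the facts we need about uniform samples.

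**2. Preliminaries on uniform samples.** Put $U_i=F(X_{i:n})$, $U_0=0$, $U_{n+1}=1$, and

$$D^+=\max_{0\le i\le n}(i/n-U_i),\qquad D^-=\max_{0\le i\le n}(U_{i+1}-i/n).$$

The *reflection* $U_i\mapsto 1-U_{n+1-i}$ preserves the law of the $U_i$ and exchanges $D^+$ with $D^-$. We write

$$S_n(\varepsilon)=P\{D^\pm>\varepsilon\},\qquad \lambda=\varepsilon\sqrt n,\qquad \eta=e^{-2n\varepsilon^2},\qquad u_j=j/n+\varepsilon .$$

Two ranges of $\varepsilon$ will be used:

$$\tfrac12 n^{-1/2}\le\varepsilon\le n^{-1/5},\tag{2.1}$$

$$n^{-1/2}\log n\le\varepsilon\le n^{-2/5}.\tag{2.2}$$

The symbols $o$ and $O$ refer to $n\to\infty$ and are uniform in the range considered. All estimates remain valid, with the same proofs, if $\varepsilon$ leaves its range by $O(1/n)$. A quantity is *negligible* if it is $O(n^{-p}\eta)$ for every $p$. For bounded $c$,

$$e^{-2n(\varepsilon-c/n)^2}=\eta\,(1+4c\varepsilon+o(\varepsilon)).\tag{2.3}$$

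We use the *ballot theorem* [5] in the following form. For $k$ independent uniform points in $[0,B]$, where $k<B$,

$$P\{[0,v]\text{ contains fewer than }v\text{ points for every }v\in(0,B]\}=1-k/B.\tag{2.4}$$

Let $N_{j,n}(u)=\binom nj u^j(1-u)^{n-j}$ and $t=j/n$. Then

$$N_{j,n}(u)=N_{j,n}(t)e^{-nH(t,u)},\qquad H(t,u)=\int_t^u\frac{v-t}{v(1-v)}\,dv,$$

and Chernoff's bound reads $P\{U_{j+1}>u_j\}\le e^{-nH(t,u_j)}$ for $u_j<1$. After normalization, the weight $v-t$ on $[t,t+\varepsilon]$ has mean $s=t+2\varepsilon/3$ and variance $\varepsilon^2/18$. Jensen's inequality and the bound $1/(v(1-v))\ge4+16(v-1/2)^2$ give, respectively,

$$H(t,u_j)\ge\frac{\varepsilon^2}{2s(1-s)},\tag{2.5}$$

$$H(t,u_j)\ge2\varepsilon^2+8\varepsilon^2(s-1/2)^2+\tfrac49\varepsilon^4.\tag{2.6}$$

Call $j$ *inner* if $\log^{-2}n\le j/n\le1-\log^{-2}n$. In the range (2.1), inequality (2.5) shows that $e^{-nH(t,u_j)}$ is negligible for all other $j$.

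Let $p_j$ be the probability that $j$ is the first index with $U_{j+1}>u_j$. Applying (2.4) backwards from $u_j$ gives the classical formula (cf. [3])

$$S_n(\varepsilon)=\sum_{j:\,u_j<1}p_j,\qquad p_j=\frac{\varepsilon}{u_j}N_{j,n}(u_j).\tag{2.7}$$

The next statement is Smirnov's expansion, in the uniform version that we need. The use of the variable $s$ is taken from [8].

PROPOSITION 2.1. *In the range (2.1) we have $\max_jp_j=O(\varepsilon n^{-1/2}\eta)$ and*

$$S_n(\varepsilon)\le\eta\,\big(1-\tfrac23\varepsilon+o(\varepsilon)\big).\tag{2.8}$$

*In the range (2.2), equality holds in (2.8).*

*Proof.* Only inner $j$ matter. The substitution $w=\lambda(2s-1)/\sqrt{s(1-s)}$ transforms

$$\gamma(s)=\frac{\lambda}{2\sqrt{2\pi}}\,(s(1-s))^{-3/2}\exp\Big(2\lambda^2-\frac{\lambda^2}{2s(1-s)}\Big)$$

into the standard normal density. So $\gamma$ is a probability density on $(0,1)$, symmetric about $1/2$, with mass $O(1/n)$ outside the inner range. By Stirling's formula,

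$$\frac{\varepsilon}{u_j}N_{j,n}(t)=\frac{\varepsilon}{s\sqrt{2\pi ns(1-s)}}\Big(1-\frac{\varepsilon}{3(1-s)}+o(\varepsilon)\Big).$$

Together with (2.5) this gives

$$p_j\le\frac\eta n\,\gamma(s)\big(2(1-s)-\tfrac23\varepsilon+o(\varepsilon)\big).\tag{2.9}$$

Since $1/(s(1-s))=4+w^2/\lambda^2$, we have $\gamma=O(\lambda)$, which proves the bound on $p_j$. The functions $\gamma(s)$ and $(1-s)\gamma(s)$ have a bounded number of intervals of monotonicity. Their Riemann sums therefore differ from their integrals by $O(\lambda/n)=o(\varepsilon)$, and summing (2.9) gives (2.8).

For inner $j$ the two sides of (2.5) differ by $O(\varepsilon^4\log^6n)$. In the range (2.2) we have $n\varepsilon^4\log^6n=o(\varepsilon)$, so (2.9) is an equality. ∎

In the range (2.2), call $j$ *central* if $|j/n-1/2|\le\lambda^{-1}\log^{3/4}n$. Central indices satisfy $j/n\to1/2$ uniformly.

PROPOSITION 2.2. *In the range (2.2) the following events have negligible probability:*

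(i) *$U_{j+1}-j/n>\varepsilon$ or $j/n-U_j>\varepsilon$ for some noncentral $j$;*

(ii) *$\min(D^+,D^-)>0.9\,\varepsilon$.*

*Proof.* Part (i) follows from Chernoff's bound, (2.6) and reflection. On the event (ii), the empirical measure of some interval with endpoints in $n^{-1}\mathbb Z$ differs from its length by at least $1.8\varepsilon-2/n$. By Hoeffding's inequality this has probability at most $2(n+1)^2\exp(-2n(1.8\varepsilon-2/n)^2)$, which is negligible because $\lambda\ge\log n$. ∎

PROPOSITION 2.3. *Fix $c\in\mathbb R$. For large $n$, every estimator with $\|\hat F-F_n\|_\infty\le1/n$ satisfies the inequality in (1.1) for all $\varepsilon$ outside the range (2.1).*

*Proof.* For smaller $\varepsilon$ the right side of (1.1) exceeds 1, and for $\varepsilon>2$ the left side vanishes. For $n^{-1/5}<\varepsilon\le2$, Chernoff's bound and the term $\frac49\varepsilon^4$ in (2.6) give $S_n(\varepsilon-1/n)=o(\eta)$. The right side of (1.1) is then at least a constant multiple of $\eta$. ∎

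**3. Estimating by splines with knots at the sample points.** Let $\Phi_m$ be the distribution function of the beta law with parameters $(m+1,m+1)$. On $[X_{i:n},X_{i+1:n}]$ the estimator of [4] is

$$\Phi_{m,n}(x)=\frac1n\Big(i-\frac12+\Phi_m\Big(\frac{x-X_{i:n}}{X_{i+1:n}-X_{i:n}}\Big)\Big).$$

Outside $[X_{1:n},X_{n:n}]$ we use only the property $|\Phi_{m,n}-F_n|\le1/(2n)$.

We treat a wider class. Fix real numbers $\alpha,\beta$. Let $\omega$ be a nondecreasing function on $[0,\infty)$ with $\omega(0)=\omega(0+)=0$. We call $\hat F$ an *$\omega$-interpolant* if

$$\hat F(X_{i:n})=\frac{i-\alpha}{n+\beta}\quad\text{for }1\le i\le n,\tag{3.1}$$

and, for $1\le i<n$,

$$n|\hat F(x)-\hat F(x')|\le\omega\Big(\frac{|x-x'|}{X_{i+1:n}-X_{i:n}}\Big)\quad\text{for }x,x'\in[X_{i:n},X_{i+1:n}].\tag{3.2}$$

The shape of $\hat F$ between two observations may depend on the whole sample. Suppose that $\hat F$ is continuous and nondecreasing, satisfies (3.1), and is a polynomial of degree at most $d$ between consecutive observations. Then Markov's inequality for polynomials gives (3.2) with $\omega(t)=2d^2t$ for $n\ge2|\beta|$. This covers $\Phi_{m,n}$, for which $\alpha=1/2$ and $\beta=0$. It also covers the polygons through the heights $i/n$, $(i-1/2)/n$ or $i/(n+1)$ (cf. [9]).

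The mechanism of the counterexample can be seen for $\Phi_{m,2}$. Put masses $1/4,1/2,1/4$ on intervals of length $\rho^2$ around $0$, $1$, $1+\rho$, and let $\rho\to0$. Unless both observations fall in the middle interval, the error at one of its endpoints is at least $1/2-o(1)$. This has probability $3/4$, whereas Massart's bound tends to $2/e<3/4$.

THEOREM 3.1. *For every $\zeta\in(0,1)$ there is $n_0=n_0(\zeta,\alpha,\beta)$, and for every $\omega$ there is $M=M(\zeta,\omega)$, with the following property. Let $n\ge n_0$, let $\varepsilon$ satisfy (2.2), and suppose that the fractional part $\kappa$ of $2n\varepsilon$ is at most $1-\zeta$. Then there is a distribution $F$ on $[0,1]$, with density between $1/M$ and $M$, such that every $\omega$-interpolant satisfies*

$$P\{\|\hat F-F\|_\infty>\varepsilon\}>2e^{-2n(\varepsilon-c/n)^2},\qquad c=\frac13-\frac1{2(1+\kappa)}-\zeta.\tag{3.3}$$

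*If $\alpha+\beta/2=1/2$, then also*

$$P\{\sup(\hat F-F)>\varepsilon\}>e^{-2n(\varepsilon-(1/3-\zeta)/n)^2}.\tag{3.4}$$

The number $\frac13-\frac1{2(1+\kappa)}$ is positive for $\kappa>1/2$ and tends to $1/12$ as $\kappa\to1$. Since $n_0$ does not depend on $\omega$, letting the degree grow with $n$ does not help.

COROLLARY 3.2. *Fix $c$. For all sufficiently large $n$ and all $m$, the estimator $\Phi_{m,n}$ satisfies $\mathrm{DKW}(c)$ if $c>1/3$ and violates it if $c<1/12$. The one-sided inequality*

$$P\{\sup(\Phi_{m,n}-F)>\varepsilon\}\le e^{-2n(\varepsilon-c/n)^2}\quad\textit{for all }F\in\mathcal F\textit{ and all }\varepsilon\textit{ in (2.1)}$$

*holds for large $n$ if $c>1/3$ and fails for large $n$ if $c<1/3$.*

*Proof.* Each one-sided probability is at most $S_n(\varepsilon-1/(2n))\le\eta(1+\frac43\varepsilon+o(\varepsilon))$. The positive statements now follow from (2.3) and Proposition 2.3. For the negative ones, apply Theorem 3.1 with small $\zeta$ and $\kappa=1-\zeta$. ∎

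To prove the theorem we need to know what the sample looks like when $D^-$ barely exceeds $\varepsilon$. Put

$$T=\{\varepsilon<D^-\le\varepsilon+1/n\},$$

$$A(\kappa)=\{U_{j+1}>u_j\text{ and }U_j>u_j-\kappa/n\text{ for some central }j\}.$$

PROPOSITION 3.3. *In the range (2.2) we have $P(T)=(4+o(1))\varepsilon\eta$. Moreover:*

(i) *$P(A(\kappa)\mid T)\ge\kappa/(1+\kappa)-o(1)$, uniformly in $\kappa\in[0,1]$;*

(ii) *for each $\delta>0$ there is an integer $k\ge1$ such that $P(A(k)\mid T)\ge1-\delta$ for large $n$.*

*Proof.* The first assertion follows from Proposition 2.1 and (2.3). For the integers $j$ with $0\le u_j\le1$, let

$$W_j=\#\{1\le i\le n:U_i\le u_j\}-j .$$

The step $W_j-W_{j-1}$ is the number of points in the cell $(u_{j-1},u_j]$, minus one. We have $T=\{\min W=0\}$. By Proposition 2.2(i), given $T$, all zeros of $W$ are central with probability $1-o(1)$.

Fix an integer $r\ge1$. On $T$, let $\Gamma$ be the part of the path of $W$ from its first visit to $r$ to its last zero. By the *free walk* we mean the walk started at $r$ with independent steps distributed as $\mathrm{Poisson}(1)-1$. We claim that, given $T$, the path $\Gamma$ converges in total variation to the free walk stopped just before its first visit to $-1$.

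Represent the sample as a Poisson process of rate $n$ conditioned to have $n$ points, and put $y=n\varepsilon$. By (2.4), before conditioning, the first visit of $W$ to level $r$ occurs at time $i$ with probability

$$q_i^{(r)}=\frac{y-r}{y+i}\cdot\frac{e^{-(y+i)}(y+i)^{i+r}}{(i+r)!}.$$

The same formula holds for the level $-1$. Appending an empty cell shows that the event "$W\ge0$ up to time $j$ and $W_j=0$" has Poisson probability $e\,q^{(-1)}_{j+1}$.

Let $\pi$ be a nonnegative path from $r$ to $0$ with $l$ steps, and let $w(\pi)$ be the probability that the free walk begins with $\pi$. By the Markov property at time $j$, the factor describing the future cancels, and

$$P\{\Gamma=\pi\mid T,\ \text{the last zero is }j\}=\frac{w(\pi)}e\cdot\frac{q^{(r)}_{j-l}}{q^{(-1)}_{j+1}}.$$

The last ratio tends to 1 uniformly in central $j$, because $y\to\infty$ and $y/j\to0$. The numbers $w(\pi)/e$ form the law of the stopped free walk. They sum to 1, since that walk reaches $-1$ almost surely. This proves the claim.

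Given $W$, the points are independent and uniform in their cells. Consider a visit of the free walk to $0$. With probability $1/e$ the next cell is empty and the walk is stopped. With probability $\kappa/e$ it contains exactly one point, which lies within $\kappa/n$ of its right end. In all other cases the walk returns to $0$. Hence the second outcome precedes the first with probability $\kappa/(1+\kappa)$. The second outcome gives the inequalities defining $A(\kappa)$, so (i) follows.

For (ii), let $j$ be the first zero. The limiting probability that $\Gamma$ begins with $r$ downward steps is $e^{-r}$. If it does not begin so, then $\Gamma$ passes a nonempty cell before time $j$, and $n(u_j-U_j)$ is less than the number of steps of $\Gamma$. It remains to take $r$ large and then $k$ large. ∎

*Proof of Theorem 3.1.* Put $\delta=\zeta/5$ and take $k$ from Proposition 3.3(ii). Choose an integer $L\ge k/\delta$, and $\rho\in(0,1)$ with $\omega(k\rho/\delta)<\delta/2$. Write

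$$\sigma=\alpha+\beta/2,\quad y=n\varepsilon,\quad V_i=nU_i,\quad a_i=i+1-\sigma-y,\quad b_i=i-\sigma+y .$$

Every order statistic used below has an index with $i/n\to1/2$. For such indices and large $n$, (3.1) gives

$$|n\hat F(X_{i:n})-(i-\sigma)|<\delta/2.\tag{3.5}$$

*The distribution.* The intervals

$$Z_i=[a_{i-1}+\kappa+\delta,\ a_i-\delta],\qquad i\in\mathbb Z,$$

are disjoint and longer than $\delta$. Since $b_i-a_j\equiv\kappa\pmod1$, each point $b_i+\delta$ is the left end of one of them. Let $\nu_i\in\{0,\dots,L-1\}$ be the residue of $i+\varphi$ modulo $L$, where the integer $\varphi$ will be chosen later. Define $q=\rho^{\nu_i}$ on $Z_i$ and $q=\rho^L$ elsewhere, and put

$$Q(v)=\int_0^vq\Big/\int_0^nq,\qquad F(Q(v))=v/n\quad\text{for }0\le v\le n.$$

The density of $F$ lies between $\rho^L$ and $M=\rho^{-L}$, and $X_{i:n}=Q(V_i)$.

*Errors from above.* We claim that $\sup(\hat F-F)>\varepsilon$ in each of the following cases:

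(a) $V_{i+1}\le a_i-\delta$;

(b) $V_i<a_i-2\delta$, $\ V_{i+1}<a_i-2\delta+k$, and $\nu_i<L-k$.

In case (a), apply (3.5) at $X_{i+1:n}$. Suppose that (b) holds and (a) does not. Then $[V_i,V_{i+1}]$ contains $[a_i-2\delta,a_i-\delta]$, where $q=\rho^{\nu_i}$, while $q\le\rho^{\nu_i+1}$ on $(a_i-\delta,V_{i+1})$. So the point $x=Q(a_i-\delta)$ satisfies

$$X_{i+1:n}-x\le(k\rho/\delta)(X_{i+1:n}-X_{i:n}).$$

By (3.2) and (3.5), $n\hat F(x)>i+1-\sigma-\delta=nF(x)+y$, as claimed.

Put $\varepsilon_+=\varepsilon-(1-\sigma-2\delta)/n$. Apart from a negligible event, $D^+>\varepsilon_++1/n$ implies (a). Now condition on $\varepsilon_+<D^+\le\varepsilon_++1/n$. By Proposition 3.3(ii) and reflection, with probability at least $1-\delta$ some central $i$ satisfies the first two conditions of (b). For the least such $i$, the third condition fails for only $k$ of the $L$ values of $\varphi$. By averaging, we can fix $\varphi$ so that (b) has conditional probability at least $1-2\delta$.

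Thus $\sup(\hat F-F)>\varepsilon$ on a subset of $\{D^+>\varepsilon_+\}$ of probability at least

$$S_n(\varepsilon_+)-(8\delta+o(1))\varepsilon\eta=\eta\Big(1+4\varepsilon\Big(\frac56-\sigma-4\delta+o(1)\Big)\Big).\tag{3.6}$$

With (2.3), this proves (3.4).

*Errors from below.* We claim that $\sup(F-\hat F)>\varepsilon$ whenever

$$V_{i+1}>b_i+2\delta\quad\text{and}\quad V_i>b_i+2\delta-\kappa.\tag{3.7}$$

If $V_i\ge b_i+\delta$, apply (3.5) at $X_{i:n}$. Otherwise $q=\rho^L$ on $(V_i,b_i+\delta)$, an interval of length less than 1, while $q\ge\rho^{L-1}$ on $[b_i+\delta,b_i+2\delta]$. So $x=Q(b_i+\delta)$ satisfies

$$x-X_{i:n}\le(\rho/\delta)(X_{i+1:n}-X_{i:n}),$$

and $n\hat F(x)<i-\sigma+\delta=nF(x)-y$, as claimed.

Put $\varepsilon_-=\varepsilon-(\sigma-2\delta)/n$. The inequalities (3.7) are those defining $A(\kappa)$, with $\varepsilon_-$ in place of $\varepsilon$. Apart from a negligible event, they hold for some $i$ if $D^->\varepsilon_-+1/n$. By Proposition 3.3(i), therefore, $\sup(F-\hat F)>\varepsilon$ on a subset of $\{D^->\varepsilon_-\}$ of probability at least

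$$S_n(\varepsilon_-)-\frac{4+o(1)}{1+\kappa}\,\varepsilon\eta=\eta\Big(1+4\varepsilon\Big(\sigma-\frac16-\frac1{1+\kappa}-2\delta+o(1)\Big)\Big).\tag{3.8}$$

By Proposition 2.2(ii), the two subsets have a negligible intersection. Adding (3.6) and (3.8), we obtain

$$P\{\|\hat F-F\|_\infty>\varepsilon\}\ge2\eta\Big(1+4\varepsilon\Big(\frac13-\frac1{2(1+\kappa)}-3\delta+o(1)\Big)\Big).$$

None of the error terms depends on $\omega$, so (3.3) follows from (2.3). ∎

**4. Estimating by splines with knots near the sample points.** Let $K$ be a continuous distribution function with $K(-1/2)=0$ and $K(1/2)=1$. Following [14], put

$$\tilde F_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_{i:n}}h\Big),\qquad h=\min_{1\le i<n}(X_{i+1:n}-X_{i:n}).$$

For $K(x)=\Phi_m(x+1/2)$ this distribution function is a spline of class $C^m$ with knots $X_{i:n}\pm h/2$. It has the same degree as $\Phi_{m,n}$ and the same values at the observations. Nevertheless, it needs no positive shift.

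THEOREM 4.1. *In the range (2.1), uniformly in $K$ and in $F\in\mathcal F$,*

$$P\{\|\tilde F_n-F\|_\infty>\varepsilon\}\le2\eta\big(1-\tfrac23\varepsilon+o(\varepsilon)\big).\tag{4.1}$$

*Consequently, for each $c>-1/6$, the estimator $\tilde F_n$ satisfies $\mathrm{DKW}(c)$ for all sufficiently large $n$.*

*Proof.* Since $\|\tilde F_n-F_n\|_\infty\le1/n$, the second assertion follows from (4.1), (2.3) and Proposition 2.3. By changing the signs of the observations, we see that it is enough to bound the probability of $\sup(F-\tilde F_n)>\varepsilon$.

Let $Q$ now denote the quantile function of $F$, so that $X_{i:n}=Q(U_i)$ almost surely. Fix $\delta\in(0,1)$. For $j\ge0$ with $u_j<1$ put

$$\Delta_j=Q(u_j)-Q(u_j-\delta/n),\qquad E_j=\{D^-\le\varepsilon,\ U_{j+1}\le u_j<U_{j+2},\ h>\Delta_j\}.$$

Suppose that $F(x)-\tilde F_n(x)>\varepsilon$ but $D^-\le\varepsilon-\delta/n$, and let $j=nF_n(x-h/2)$. Then $\tilde F_n(x)\ge j/n$, so $F(x)>u_j$. Also $X_{j+1:n}>x-h/2$. Hence the next observation, if there is one, exceeds $x$, and $U_{j+2}>u_j$. Finally, $U_{j+1}\le u_j-\delta/n$ gives $\Delta_j\le x-X_{j+1:n}<h$. Thus $E_j$ occurs, and

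$$P\{\sup(F-\tilde F_n)>\varepsilon\}\le S_n(\varepsilon-\delta/n)+\sum_jP(E_j).\tag{4.2}$$

We show that the sum is $o(\varepsilon\eta)$. The event $\{U_{j+1}\le u_j<U_{j+2}\}$ has probability $N_{j+1,n}(u_j)=O(\eta)$, and this is negligible unless $j$ is inner. Let $J$ consist of the $R=\lceil n^{1/3}\rceil$ inner indices with the smallest values of $\Delta_j$, ties being broken arbitrarily.

First let $j\in J$. The event $E_j$ implies that $U_{i+1}\le u_i$ for all $i\le j$ and $U_{j+2}>u_j$. Given these conditions, the cell $(u_j,u_{j+1}]$ is empty with probability $e^{-1}+o(1)$. In that case $j+1$ is the first index counted in (2.7). Hence $P(E_j)\le3p_{j+1}$, and by Proposition 2.1,

$$\sum_{j\in J}P(E_j)=O(Rn^{-1/2}\varepsilon\eta)=o(\varepsilon\eta).$$

Now let $j\notin J$ be inner. If $h>\Delta_j$, then each of the $R$ disjoint intervals $(u_i-\delta/n,u_i]$, $i\in J$, contains at most one of $U_1,\dots,U_n$. Given $U_{j+1}\le u_j<U_{j+2}$, the points form two independent uniform samples, on $[0,u_j]$ and on $(u_j,1]$. Each is a Poisson process of rate $(1+o(1))n$ conditioned to have exactly its mean number of points. The two conditions together have probability at least a constant times $1/n$.

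Before conditioning, each of the $R$ intervals independently contains two or more points with probability at least some $p=p(\delta)>0$. Therefore $P(E_j)=O(n(1-p)^R\eta)$, which is negligible.

By (4.2) and Proposition 2.1, the one-sided probability is at most $\eta(1+(4\delta-\frac23)\varepsilon+o(\varepsilon))$, uniformly in $F$ and $K$. As $\delta$ is arbitrary, (4.1) follows. ∎

**5. A lower bound for all estimators.** We now show that the constant in Theorem 4.1 cannot be improved, even by a discontinuous estimator that depends on $\varepsilon$.

THEOREM 5.1. *Uniformly in the range (2.2),*

$$\inf_{\hat F}\sup_{F\in\mathcal F}P\{\|\hat F-F\|_\infty>\varepsilon\}=2\exp\Big(-2n\Big(\varepsilon+\frac{1+o(1)}{6n}\Big)^2\Big).\tag{5.1}$$

*The infimum may be taken over all estimators, or only over spline distribution functions of class $C^m$. In particular, if $c<-1/6$, then for large $n$ no estimator satisfies $\mathrm{DKW}(c)$.*

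Let $I^\pm$ be the index at which the maximum $D^\pm$ is attained. Put $G_i^\pm(x)=P\{I^\pm=i,\ D^\pm>x\}$, and let $g_i^\pm$ be the corresponding densities. These joint distributions were studied in [2]. We need to know that $g_i^+$ and $g_i^-$ almost coincide.

PROPOSITION 5.2. *Let $\varepsilon$ satisfy (2.2) and put $\xi=\varepsilon\lambda\log n$. For central $i$, $t=i/n$ and $|x-\varepsilon|\le\varepsilon/10$,*

$$g_i^\pm(x)=(1+O(\xi))\,g_i(x),\qquad g_i(x)=\frac{2nx^2N_{i,n}(t)}{t(1-t)}\exp\Big(-\frac{nx^2}{2t(1-t)}\Big).$$

*Proof.* Reflection gives $g_i^-=g_{n-i}^+$, and $g_i=g_{n-i}$, so we consider only $g_i^+$. Conditioning on $U_i=u=t-x$ and applying (2.4) to the points on the right of $u$, we get

$$g_i^+(x)=\frac iuN_{i,n}(u)\cdot\frac x{1-u}\cdot\Lambda.\tag{5.2}$$

The factor $\Lambda$ accounts for the points on the left. It is the probability that, of $k=i-1$ uniform points in $[0,B]$, $B=nu$, at least $l$ lie in $[0,l]$ for every integer $l<B$. We shall prove that

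$$\Lambda=2x/u+O(\varepsilon^2).\tag{5.3}$$

Decomposing according to the first $l$ at which the condition fails and using (2.4), we find

$$1-\Lambda=\sum_{1\le l<B}r_l(k),\qquad r_l(k)=\frac1lN_{l-1,k}(l/B).$$

Put $y=nx$, so that $k=B+y-1$. We compare this sum with the one for $k'=\lfloor2B-k\rfloor=B-y+O(1)$ points. With $k'$ points failure is certain, so $\sum_lr_l(k')=1$.

Still with $k'$ points, consider the events "$[0,l]$ contains $l-1$ points, and $(l,l+v]$ contains fewer than $v$ points for all $v>0$". They are disjoint. By (2.4), the $l$th has probability $l\,r_l(k')(B-k'-1)/(B-l)$. Hence

$$\sum_l l\,r_l(k')\le\frac B{B-k'-1}=O(1/\varepsilon).\tag{5.4}$$

By Hoeffding's inequality and $\lambda\ge\log n$, the terms with $l>B/2$ contribute $O(1/n)$ to both $\sum r_l(k)$ and $\sum r_l(k')$. For $l\le B/2$ put $\psi(v)=-\log(1-(l-1)/v)$. Then

$$\log\frac{r_l(k)}{r_l(k')}=(k-k')\log\Big(1-\frac1{B-l+1}\Big)+\sum_{v=k'+1}^k(\psi(v)-\psi(B)).$$

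On $[k',k]$ we have $\psi'=O(l/n^2)$ and $\psi''=O(l/n^3)$. Moreover, $\sum(v-B)=O(y)$ and $\sum(v-B)^2=O(y^3)$. Since $1/n\le\varepsilon^2$ and $n\varepsilon^3\to0$, Taylor's formula gives

$$r_l(k)/r_l(k')=1-2y/B+O(\varepsilon^2+l\varepsilon^3).$$

Summing against $r_l(k')$ and using (5.4), we obtain (5.3).

Finally,

$$nH(t,t-x)=\frac{nx^2}{2t(1-t)}+O\big(n\varepsilon^3(|t-1/2|+\varepsilon)\big),$$

and the error term is $O(\xi)$ for central $i$. Substituting this and (5.3) into (5.2) completes the proof. ∎

*Proof of Theorem 5.1.* The upper bound is (4.1). For the lower bound we first pass to invariant estimators, that is, to those with fixed values $d_0,\dots,d_n$ between consecutive observations. Reductions of this kind are due to Yu and Chow [12] and Yu and Phadia [13]. We give the argument for our loss function.

Truncate $\hat F$ to $[0,1]$, put $N=\lceil e^n\rceil$, and let $\bar F(x;z)$ be its value at $x$ for the sample $z$, rounded down to a multiple of $1/N$. Assume first that $\hat F$ is symmetric in the observations. By the theorems of Lebesgue and Fubini, there are arbitrarily large finite sets with the following property: for all distinct elements $x,z_1,\dots,z_n$, the point $z$ is a density point of the level set of $\bar F(x;\cdot)$ that contains it.

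Colour each subset $w_0<\dots<w_n$ of such a set by the vector with coordinates $\bar F(w_i;(w_j)_{j\ne i})$, $0\le i\le n$. By Ramsey's theorem we can find points

$$x_0<z_1<x_1<\dots<z_N<x_N$$

all of whose $(n+1)$-element subsets have the same colour $(d_0,\dots,d_n)$.

Let $F$ spread mass $1/N$ uniformly over each of $N$ intervals centred at the $z_l$, of equal and sufficiently small length. With probability at least $1-n^2/N$, the observations fall in distinct intervals, and $\bar F(x_l)=d_i$ whenever $x_l$ lies between $X_{i:n}$ and $X_{i+1:n}$. Using the first and the last such $x_l$, we then obtain

$$\|\hat F-F\|_\infty\ge\max_{1\le i<n}\max(d_i-U_i,\ U_{i+1}-d_i)-2/N.$$

If $\hat F$ is not symmetric, we include all $n!$ orderings in the colour and condition on the order of the observations, which is independent of the $U_i$. The errors $n^2/N$ and $2/N$ do not affect (5.1). By Proposition 2.1, it therefore suffices to prove that, uniformly in $(d_i)$,

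$$P\Big\{\max_{1\le i<n}\max(d_i-U_i,\ U_{i+1}-d_i)>\varepsilon\Big\}\ge2S_n(\varepsilon)(1-o(\varepsilon)).\tag{5.5}$$

Put $e_i=d_i-i/n$. For each central $i$, the event in (5.5) contains the two events

$$\{I^\pm=i,\ D^\pm>\max(\varepsilon\mp e_i,\ 0.9\varepsilon)\}.$$

Let $P_i$ be the sum of their probabilities. Events of the same sign are disjoint, and by Proposition 2.2(ii) the overlap between the two signs is negligible. So it is enough to bound $\sum P_i$ from below.

Suppose that $0\le e_i\le\varepsilon/10$. On $[0.9\varepsilon,1.1\varepsilon]$ we have $3n\varepsilon\le-g_i'/g_i\le5n\varepsilon$ for large $n$. By Proposition 5.2, with an absolute constant $C$,

$$\begin{aligned}
P_i-G_i^+(\varepsilon)-G_i^-(\varepsilon)&=\int_0^{e_i}\big(g_i^+(\varepsilon-v)-g_i^-(\varepsilon+v)\big)\,dv\\
&\ge g_i(\varepsilon)\int_0^{e_i}(2n\varepsilon v-2C\xi)\,dv\ \ge\ -C^2\xi^2\,\frac{g_i(\varepsilon)}{n\varepsilon}.
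\end{aligned}$$

Integrating $g_i^+$ over $[\varepsilon,\varepsilon+1/(n\varepsilon)]$ shows that $g_i(\varepsilon)/(n\varepsilon)=O(G_i^+(\varepsilon))$. Hence

$$P_i\ge(1-O(\xi^2))\big(G_i^+(\varepsilon)+G_i^-(\varepsilon)\big).\tag{5.6}$$

If $e_i>\varepsilon/10$, then $P_i\ge G_i^+(0.9\varepsilon)$. Comparison with the case $e_i=\varepsilon/10$ gives (5.6) with $G_i^-(1.1\varepsilon)$ subtracted from the right side. Negative $e_i$ are treated in the same way, with the signs exchanged.

The subtracted terms total at most $2S_n(1.1\varepsilon)$, which is negligible. By Proposition 2.2(i), the sum of $G_i^+(\varepsilon)+G_i^-(\varepsilon)$ over central $i$ differs negligibly from $2S_n(\varepsilon)$. Finally, $\xi^2=n\varepsilon^4\log^2n=o(\varepsilon)$ in the range (2.2). Summing (5.6) proves (5.5), and with it the theorem. ∎
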